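# A Short Proof of Last-iterate Convergence of the Shuffling Momentum Gradient Method under the Kurdyka-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Xu (2025) proved that the iterates of the shuffling momentum gradient (SMG) method have finite length and converge to a stationary point under the Kurdyka-Łojasiewicz (KL) inequality, for every choice of permutations. We give a short, self-contained proof based on two observations. First, the largest component gradient computed so far controls both the shuffling error and the momentum error, so no recursion in the momentum parameter is needed. Second, the tail sum of the errors satisfies a KL inequality of its own, so the classical argument for descent methods applies without a remainder term. The proof also yields a stronger theorem. It uses neither a growth condition nor quasi-additivity of the desingularizing function, and it covers all non-increasing stepsizes with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The $\mathcal O(1/T)$ rate for the KL exponent $1/2$ follows by one further induction.

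**Keywords:** shuffling momentum gradient method, last-iterate convergence, finite length, non-convex optimization, Kurdyka-Łojasiewicz inequality

## 1. Introduction

Our subject is the minimization of an average of smooth, possibly non-convex losses,

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n f(x;i)\Big\}.\tag{1}$$

Shuffling methods solve (1) in epochs, each of which uses every component gradient once. Random reshuffling (RR) draws a new order for each epoch, while the shuffle-once and incremental methods keep a fixed order. The SMG method of Tran et al. (2021) adds momentum by mixing each component gradient with the average gradient of the preceding epoch.

The main theorem of Liang and Xu (2025, Theorem 5) states that, for a coercive KL objective and suitable stepsizes, the SMG iterates have finite length and converge to a stationary point. The difficulty is that an epoch can increase $F$. Their proof bounds the increase by geometrically weighted sums over all earlier epochs. These sums are then carried through the KL argument, which leads to three stepsize conditions involving the desingularizing function. We prove the theorem, and the accompanying rate, without forming such sums.

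### 1.1 Related work

Reading an epoch as a gradient step with an error is classical (Bertsekas and Tsitsiklis, 2000). For RR, Mishchenko et al. (2020) and Li et al. (2023) bound the component gradients by function values, and then bound the function values by a product of factors $1+\mathcal O(\alpha_t^3)$. We apply this device to a running maximum in order to include momentum. Qiu et al. (2024a) treat reshuffling with heavy-ball and Nesterov momentum, a different algorithm, using proxy iterates and a Lyapunov sequence.

For descent methods, the KL inequality gives finite length by telescoping and by trapping the iterates near an accumulation point (Absil et al., 2005; Attouch et al., 2013). Our proof ends with that argument. Restoring monotonicity by adding the tail of the errors to the objective is also known, both for differential equations (Huang and Takáč, 2001; Chill and Jendoubi, 2003) and for RR (Li et al., 2023). The analysis of Li et al. (2023), which Liang and Xu (2025) extend, needs a quasi-additive desingularizing function. Qiu et al. (2024b) give a general framework for power-type desingularizing functions that does not assume bounded iterates. Josz et al. (2024) avoid assuming quasi-additivity for definable functions by proving a new uniform KL inequality.

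The work closest to our KL step is that of Mordukhovich and Pérez-Aros (2026) on inexact proximal RR without momentum. They use a one-sided KL inequality at one accumulation point, and they dispense with quasi-additivity by distinguishing whether the objective gap or the error tail dominates. We make the same distinction. They handle the second case through an additional summability condition on the tails. We show instead that the tail has its own desingularizing function, so both cases enter one telescoping sum. Adding the two desingularizing functions is analogous to the calculus rule for separable sums of KL functions (Li and Pong, 2018).

### 1.2 Contribution

- We derive approximate descent for SMG from one Lipschitz estimate and one scalar recursion (Lemma 1). The momentum parameter enters only as the weight of a convex combination.
- We construct a desingularizing function for the error tail from the stepsizes themselves. This gives finite length for an arbitrary KL function when the stepsizes are non-increasing, non-summable and square-summable (Theorem 2).
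- We recover Theorems 5 and 6 of Liang and Xu (2025) in full, with fewer hypotheses (Corollary 1 and Theorem 3). Beyond elementary analysis, the only result we quote is the descent inequality (4).

### Notations

We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm. For the iterates and stepsizes of Algorithm 1, we set

$$x_t=x_0^t=\tilde x_{t-1},\qquad h_t=n\alpha_t,\qquad \tau_t=\sum_{j=t}^\infty\alpha_j^3.\tag{2}$$

An arbitrary sequence of permutations is fixed throughout. Constants may depend on this sequence, the problem, the initial point and the parameters of the algorithm, but not on $t$.

## 2. Algorithm and Assumptions

Section 2.1 recalls the method, and Section 2.2 states the standing assumption.

### 2.1 Shuffling momentum gradient algorithm

**Algorithm 1 (SMG, Tran et al., 2021).** Choose stepsizes $\alpha_t>0$, a parameter $0\le\beta<1$ and a point $\tilde x_0\in\mathbb R^d$. Put $v_0=0$. For $t=1,2,\dots$:

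1. Put $x_0^t=\tilde x_{t-1}$ and choose any permutation $\pi^t$ of $[n]$.
2. For $i=0,\dots,n-1$, compute
$$g_i^t=\nabla f(x_i^t;\pi^t(i+1)),\qquad x_{i+1}^t=x_i^t-\alpha_t\big(\beta v_{t-1}+(1-\beta)g_i^t\big).$$
3. Put $\tilde x_t=x_n^t$ and $v_t=\frac1n\sum_{i=0}^{n-1}g_i^t$.

Liang and Xu (2025) accumulate $v_t$ as a running mean, which gives the same iterates. Summing the inner steps gives

$$x_{t+1}=x_t-h_td_t,\qquad d_t=\beta v_{t-1}+(1-\beta)v_t.\tag{3}$$

### 2.2 Basic assumptions

**Assumption 1** *There are constants $L>0$ and $f^*\in\mathbb R$ such that every $f(\cdot;i)$ has an $L$-Lipschitz gradient and is bounded below by $f^*$.*

The function $F$ inherits both properties. Any function $G$ with an $L$-Lipschitz gradient satisfies the descent inequality

$$G(y)\le G(x)+\langle\nabla G(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{4}$$

Taking $G=f(\cdot;i)$ and $y=x-\nabla f(x;i)/L$, we obtain

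$$\|\nabla f(x;i)\|^2\le 2L\big(f(x;i)-f^*\big)\le 2nL\big(F(x)-f^*\big).\tag{5}$$

## 3. Convergence Analysis for Non-convex Objectives

The following lemma contains everything we need to know about the algorithm. The results of this section are proved in Appendix B.

**Lemma 1** *Under Assumption 1, let $\alpha_t$ be non-increasing with $\sum_t\alpha_t^3<\infty$, and fix $t_0\ge2$ with $Lh_{t_0}\le1/2$. There is a constant $\kappa\ge1$ such that, with*

$$a_t=\|\nabla F(x_t)\|+\kappa\alpha_{t-1},\qquad C=n\kappa^2,$$

*every $t\ge t_0$ satisfies*

$$\|x_{t+1}-x_t\|\le h_ta_t,\qquad F(x_{t+1})\le F(x_t)-\frac{h_t}4a_t^2+C\alpha_{t-1}^3.\tag{6}$$

A first consequence covers Theorems 1 and 2 of Liang and Xu (2025). Only part (a) is needed in Section 4.

**Theorem 1** *Under the hypotheses of Lemma 1:*

*(a) $F(\tilde x_t)$ has a finite limit $\bar F$.*

*(b) If also $\sum_t\alpha_t=\infty$, then $\nabla F(\tilde x_t)\to0$.*

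## 4. Strong Limit-point Convergence under the Kurdyka-Łojasiewicz Inequality

Section 4.1 recalls the KL inequality, Section 4.2 establishes convergence of the iterates, and Section 4.3 gives the rate. The proofs are in Appendix C.

### 4.1 Definitions and assumptions

**Definition 1 (KL inequality)** *A desingularizing function is a continuous concave function $\rho:[0,\eta)\to[0,\infty)$, where $0<\eta\le\infty$, with $\rho(0)=0$ and a positive continuous derivative on $(0,\eta)$. We say that $F$ satisfies the KL inequality at $x^*$ if, for some such $\rho$ and some neighborhood $U$ of $x^*$,*

$$\rho'\big(F(x)-F(x^*)\big)\,\|\nabla F(x)\|\ge1\quad\text{whenever }x\in U\text{ and }0<F(x)-F(x^*)<\eta.\tag{7}$$

Liang and Xu (2025) assume the two-sided version, with $|F(x)-F(x^*)|$ in place of $F(x)-F(x^*)$. That version implies (7).

**Assumption 2** *The sequence $\{\tilde x_t\}$ has an accumulation point $x^*$ at which $F$ satisfies the KL inequality.*

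### 4.2 Convergence of SMG under the Kurdyka-Łojasiewicz inequality

**Theorem 2** *Under Assumptions 1 and 2, let $\alpha_t$ be non-increasing with*

$$\sum_{t=1}^\infty\alpha_t=\infty,\qquad\sum_{t=1}^\infty\alpha_t^2<\infty.\tag{8}$$

*Then:*

*(a) $\sum_{t=1}^\infty\|\tilde x_t-\tilde x_{t-1}\|<\infty$.*

*(b) $\tilde x_t\to x^*$ and $\nabla F(x^*)=0$.*

The role of (8) is easy to describe. The tail $\tau_t$ decreases by $\alpha_t^3$ at step $t$. A function with slope $1/\alpha_t$ on $(\tau_{t+1},\tau_t)$ therefore has total increase $\sum_t\alpha_t^2<\infty$, and it is concave because $\alpha_t$ is non-increasing. It desingularizes the tail, with $\alpha_t$ in the role of the gradient norm.

The main theorem of Liang and Xu (2025) is a special case.

**Corollary 1** *Under Assumption 1, let $F$ be coercive, meaning that $F(x)\to\infty$ as $\|x\|\to\infty$, and let $F$ satisfy the KL inequality at every accumulation point of $\{\tilde x_t\}$. Let $\alpha_t$ be non-increasing and suppose that, for some desingularizing function $\rho$ on $[0,\eta)$,*

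$$\sum_{t=1}^\infty\alpha_t=\infty,\qquad\sum_{t=1}^\infty\alpha_t^3<\infty,\qquad\sum_{t:\,\tau_t<\eta}\frac{\alpha_t}{\rho'(\tau_t)}<\infty.\tag{9}$$

*Then $\sum_t\|\tilde x_t-\tilde x_{t-1}\|<\infty$, and $\tilde x_t$ converges to a stationary point of $F$.*

**Remark 1** Corollary 1 has the same conclusion as Theorem 5 of Liang and Xu (2025), and each of its hypotheses is assumed there. It omits the following further hypotheses of that theorem:

- the growth condition $\frac1n\sum_i\|\nabla f(x;i)\|^2\le\sigma_1\|\nabla F(x)\|^2+\sigma_2$;
- the quasi-additivity of $\rho$;
- the explicit upper bound on $\alpha_t$;
- the two summability conditions involving $\beta$ in their equation (15).

**Remark 2** Theorem 2 allows $\alpha_t=\gamma/t^p$ for all $\gamma>0$ and $1/2<p\le1$, whatever the desingularizing function. This contains Corollary 3 of Liang and Xu (2025), where $\rho(s)=cs^{1-\theta}$ with $0<\theta<1$ and $(\theta+1)/(3\theta+1)<p\le1$. For RR with a power-type $\rho$, the range $p>1/2$ is already known (Qiu et al., 2024b).

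### 4.3 Convergence rate of SMG under the Łojasiewicz inequality

The proof of Theorem 2 bounds the remaining length of the trajectory by a function of the objective gap and $\tau_t$. A rate for the function values therefore gives a rate for the iterates.

**Theorem 3** *Let Assumption 1 hold, and let Assumption 2 hold with $\rho(s)=c\sqrt s$. If $\alpha_t=\gamma/(nt)$ with $\gamma>2c^2$, then $x^*$ is stationary and*

$$\|\tilde x_T-x^*\|=\mathcal O(1/T).$$

**Remark 3** For coercive $F$, an accumulation point exists by Theorem 1(a). Hence the choice $\gamma=10c^2$ gives Theorem 6 of Liang and Xu (2025). Table 1 compares the requirements of the related convergence proofs.

**Table 1: Conditions used to prove convergence of the iterates**

| Reference | Method | Desingularizing function | Summability beyond $\sum\alpha_t=\infty$, $\sum\alpha_t^3<\infty$ |
|---|---|---|---|
| Li et al. (2023) | RR | quasi-additive | tail condition involving $\rho$ |
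| Qiu et al. (2024b) | RR, among others | power | $\sum\alpha_t\tau_t^\mu<\infty$ for some $\mu\in(0,1)$ |
| Liang and Xu (2025) | SMG | quasi-additive | three conditions involving $\rho$ |
| Mordukhovich and Pérez-Aros (2026) | proximal RR | arbitrary | tail condition independent of $\rho$ |
| Theorem 2 | SMG | arbitrary | $\sum\alpha_t^2<\infty$ |

Both results for SMG assume non-increasing stepsizes.

## 5. Conclusion

Convergence of SMG under the KL inequality reduces to the classical argument for descent methods. A running maximum shows that each epoch follows the gradient up to an error of order $\alpha_{t-1}$, and a piecewise linear function desingularizes the accumulated error. The proof needs no unrolled momentum recursion, no uniformized KL inequality and no prior proof that the gradients vanish. We have not revisited the minimum-iterate rates of Liang and Xu (2025), which do not involve the KL inequality.

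## Appendix A. Basic Estimates of SMG

Define the running maximum

$$M_t=\max\{\|g_i^s\|:1\le s\le t,\ 0\le i<n\}.$$

**Lemma 2** *Under Assumption 1, let $t\ge2$ satisfy $h_t\le h_{t-1}$ and $Lh_t\le1/2$. Then*

$$\|d_t-\nabla F(x_t)\|\le Lh_{t-1}M_t,\tag{10}$$

$$M_t^2\le W_t:=\max\big\{M_{t-1}^2,\ 8nL(F(x_t)-f^*)\big\}.\tag{11}$$

**Proof** In any epoch $s\le t$, the vectors $v_{s-1}$ and $g_i^s$ have norm at most $M_t$, so each inner step has length at most $\alpha_sM_t$. The point $x_t$ ends epoch $t-1$ and starts epoch $t$. For $s\in\{t-1,t\}$ we therefore have $\|x_i^s-x_t\|\le h_sM_t$, and hence

$$\|g_i^s-\nabla f(x_t;\pi^s(i+1))\|\le Lh_sM_t.\tag{12}$$

Since $\pi^s$ is a permutation, averaging over $i$ gives $\|v_s-\nabla F(x_t)\|\le Lh_{t-1}M_t$ for both values of $s$. This proves (10), because $d_t$ is a convex combination of $v_{t-1}$ and $v_t$.

Inequality (11) is clear if $M_t=M_{t-1}$. Otherwise $M_t=\|g_i^t\|$ for some $i$. Then (5) and (12) give

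$$M_t\le\sqrt{2nL(F(x_t)-f^*)}+\tfrac12M_t,$$

so $M_t^2\le8nL(F(x_t)-f^*)$. ■

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Let $t\ge t_0$. By (3), (4) and $Lh_t\le1$,

$$\begin{aligned}F(x_{t+1})&\le F(x_t)-h_t\langle\nabla F(x_t),d_t\rangle+\frac{h_t}2\|d_t\|^2\\&=F(x_t)-\frac{h_t}2\|\nabla F(x_t)\|^2+\frac{h_t}2\|d_t-\nabla F(x_t)\|^2.\end{aligned}\tag{13}$$

Lemma 2 now gives $F(x_{t+1})\le F(x_t)+\frac12L^2h_{t-1}^3W_t$ and $M_t^2\le W_t$. These bound the two entries of the maximum that defines $W_{t+1}$, so

$$W_{t+1}\le\big(1+4nL^3h_{t-1}^3\big)W_t.$$

Since $\sum_th_t^3<\infty$, the sequence $W_t$ is bounded, and so is $M_t$.

Put $\kappa=1+nL\sup_tM_t$. Then (10) gives $\|d_t-\nabla F(x_t)\|\le\kappa\alpha_{t-1}$. Thus $\|d_t\|\le a_t$, which is the first inequality in (6). Substituting $\|\nabla F(x_t)\|^2\ge\frac12a_t^2-\kappa^2\alpha_{t-1}^2$ in (13) gives

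$$F(x_{t+1})\le F(x_t)-\frac{h_t}4a_t^2+h_t\kappa^2\alpha_{t-1}^2.$$

The second inequality in (6) follows from $h_t\le n\alpha_{t-1}$. ■

### B.2 Proof of Theorem 1

(a) By (6), the sequence $F(x_t)+C\tau_{t-1}$ decreases by at least $h_ta_t^2/4$ at each step $t\ge t_0$. It is bounded below by $f^*$, so it converges and $\sum_th_ta_t^2<\infty$. Since $\tau_t\to0$, the sequence $F(x_t)$ has the same limit.

(b) By (6), $\|\nabla F(x_{t+1})-\nabla F(x_t)\|\le Lh_ta_t\le a_t$ for $t\ge t_0$. Hence

$$\big|\|\nabla F(x_{t+1})\|^2-\|\nabla F(x_t)\|^2\big|\le3Lh_ta_t^2.$$

The right side is summable, so $\|\nabla F(x_t)\|^2$ converges. Its limit is zero because $\sum_th_t\|\nabla F(x_t)\|^2<\infty$ and $\sum_th_t=\infty$. (Bottou et al., 2018, use a similar argument for stochastic gradient descent.) ■

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

Condition (8) implies $\sum_t\alpha_t^3<\infty$, so Lemma 1 and Theorem 1(a) apply. By continuity, $\bar F=F(x^*)$. For $t\ge t_0$, set

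$$\Delta_t=F(x_t)-F(x^*),\qquad w_t=\frac{\Delta_t+C\tau_{t-1}}{2C}.$$

From (6), $C\ge1$ and $\tau_{t-1}>0$, we get

$$h_ta_t^2\le8C(w_t-w_{t+1}),\qquad w_t\le\max\{\Delta_t,\tau_{t-1}\}.\tag{14}$$

Since $a_t>0$, the sequence $w_t$ decreases strictly to its limit $0$.

*Step 1: a desingularizing function for the tail.* Define $\lambda$ on $(0,\tau_1]$ by

$$\lambda(s)=\frac1{\alpha_j}\quad\text{for }\tau_{j+1}<s\le\tau_j.$$

This function is non-increasing, and $\int_0^{\tau_1}\lambda(s)\,ds=\sum_j\alpha_j^2<\infty$. Take $\rho$, $\eta$ and $U$ from (7), and put

$$\varphi(s)=\rho(s)+\int_0^s\lambda(u)\,du,\qquad 0\le s<\min\{\eta,\tau_1\}.$$

Then $\varphi\ge0$, and $\varphi(s)\to0$ as $s\to0$.

*Step 2: the telescoping bound.* Choose $t_1\ge t_0$ such that $\max\{\Delta_t,\tau_{t-1}\}<\min\{\eta,\tau_1\}$ for all $t\ge t_1$. Suppose that $t\ge t_1$, $x_t\in U$ and $0<s\le w_t$. By (14), at least one of the following holds:

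- $s\le\Delta_t$, in which case $\rho'(s)a_t\ge\rho'(\Delta_t)\|\nabla F(x_t)\|\ge1$ by concavity and (7);
- $s\le\tau_{t-1}$, in which case $\lambda(s)a_t\ge a_t/\alpha_{t-1}\ge1$.

In both cases $(\rho'(s)+\lambda(s))a_t\ge1$. Integrating over $[w_{t+1},w_t]$ gives

$$w_t-w_{t+1}\le a_t\big(\varphi(w_t)-\varphi(w_{t+1})\big).$$

Insert this in (14) and divide by $a_t$. With (6), we obtain

$$\|x_{t+1}-x_t\|\le h_ta_t\le8C\big(\varphi(w_t)-\varphi(w_{t+1})\big).\tag{15}$$

*Step 3: the iterates stay in $U$.* Choose $r>0$ such that $U$ contains the open ball of radius $r$ about $x^*$. Since $x^*$ is an accumulation point and $\varphi(w_t)\to0$, some $k\ge t_1$ satisfies

$$\|x_k-x^*\|+8C\varphi(w_k)<r.$$

If $x_k,\dots,x_t\in U$, summing (15) from $k$ to $t$ gives $\|x_{t+1}-x^*\|<r$. By induction, $x_t\in U$ for all $t\ge k$. Thus, for every $T\ge k$,

$$\sum_{t=T}^\infty\|x_{t+1}-x_t\|\le\sum_{t=T}^\infty h_ta_t\le8C\varphi(w_T).\tag{16}$$

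This proves (a). The sequence therefore converges, necessarily to its accumulation point $x^*$. Finally, (16) gives $\sum_th_t\|\nabla F(x_t)\|<\infty$. Since $\sum_th_t=\infty$ and $\nabla F(x_t)\to\nabla F(x^*)$, we conclude that $\nabla F(x^*)=0$. ■

### C.2 Proof of Corollary 1

By Theorem 1(a) and coercivity, $\{\tilde x_t\}$ is bounded. It therefore has an accumulation point, and Assumption 2 holds. When $\tau_t<\eta$, the arithmetic-geometric mean inequality and the concavity of $\rho$ give

$$2\alpha_t^2\le\frac{\alpha_t}{\rho'(\tau_t)}+\alpha_t^3\rho'(\tau_t)\le\frac{\alpha_t}{\rho'(\tau_t)}+\rho(\tau_t)-\rho(\tau_{t+1}).$$

Hence (9) implies (8), and Theorem 2 applies. ■

### C.3 Proof of Theorem 3

The stepsizes satisfy (8), so Theorem 2 applies. We keep the notation of its proof. For $t\ge k$ we have $\Delta_t\le c^2a_t^2/4$. This follows from (7) if $\Delta_t>0$ and is trivial otherwise. With $q=\gamma/c^2>2$ and $D=8C\gamma^3/n^3$, inequality (6) gives

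$$\Delta_{t+1}\le\Big(1-\frac qt\Big)\Delta_t+\frac D{t^3}.$$

This recursion is of the type studied by Chung (1954), and we solve it directly. Fix an integer $\ell\ge\max\{k,q\}$ and put $A=\max\{\ell^2\Delta_\ell,\,D/(q-2)\}$. If $t\ge\ell$ and $\Delta_t\le A/t^2$, then

$$\Delta_{t+1}\le\frac{A(t-q)+D}{t^3}\le\frac{A(t-2)}{t^3}\le\frac A{(t+1)^2}.$$

By induction, $\Delta_t\le A/t^2$ for all $t\ge\ell$. Since $\tau_t=\mathcal O(t^{-2})$, (14) yields $w_t=\mathcal O(t^{-2})$.

For $\tau_{j+1}<s\le\tau_j$, we have $s=\mathcal O(j^{-2})$, and so $\lambda(s)=nj/\gamma=\mathcal O(s^{-1/2})$. Hence $\varphi(s)=\mathcal O(\sqrt s)$. By (16),

$$\|\tilde x_T-x^*\|=\|x_{T+1}-x^*\|\le8C\varphi(w_{T+1})=\mathcal O(1/T).\qquad■$$
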